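\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathcal C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Hh}{\mathbf H}
\newcommand{\Ii}{\mathbf I}
\newcommand{\eps}{\varepsilon}

\title{Superpolynomial Alphabet Bounds for Near-MDP Convolutional Codes and for Matrix Completion with One Zero Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block codes of length $n$ can come within $\eps n$ of the Singleton bound over fields of size $O(\eps^{-2})$. We show that convolutional codes lose this property at the second time step. At any fixed rate, a code whose column distance $d_1^c$ is within $\eps n$ of its upper bound needs an alphabet of size $(1/\eps)^{\Omega(\varphi(1/\eps))}$, where $\varphi(x)=\sqrt{\ln x/\ln\ln x}$ and $\eps\ge 1/n$.
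We deduce this from a bound for two-stage codes over arbitrary finite abelian groups, which also covers array codes, codes over rings and time-varying codes.
The same bound applies to the completion of a matrix with one rectangular block of zeros, a problem contained in the design of both MDP codes and maximally recoverable codes with unequal locality. In particular, $(n,n-\delta,\delta)$ MDP codes with $n>2\delta$ exist over fields of size polynomial in $n$ if and only if $\delta$ is bounded.
\end{abstract}

\section{Introduction}

In a \emph{matrix completion problem}, some entries of a matrix are prescribed, and the others have to be chosen from a small field so that every full-size minor that can be nonzero is nonzero. Dang, Lieb, Soto and Sprintson \cite{DLSS26} proposed this as a common framework for \emph{Maximum Distance Profile} (MDP) convolutional codes and for \emph{Maximally Recoverable Locally Recoverable Codes with Unequal Locality} (MR-LRCs with UL). They construct both families from MDS matrices over a small field and a few entries from an extension field, and they ask for methods that treat different constraint patterns uniformly. In their constructions the extension degree grows with the parameters. It is natural to ask whether this growth can be avoided, possibly at the price of a small loss in distance, or by using vectors instead of field elements as symbols.

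For block codes the alphabet is not a serious obstacle. A zero pattern that is compatible with the MDS property can be completed over a field of linear size, by the GM-MDS theorem \cite{Lov21,YH19}. If a loss of $\eps n$ in the distance is acceptable, algebraic geometry codes need only $O(\eps^{-2})$ field elements, however large the length $n$ is \cite{TVZ82}.

For convolutional codes, the first condition that goes beyond block codes concerns the column distance $d_1^c$, which involves two time steps. An $(n,k)$ code satisfies $d_1^c\le 2(n-k)+1$ \cite{GRS06}. For $n\neq 2k$ and degree $\delta=\min\{k,n-k\}$, equality is the same as the MDP property. It can be attained over fields of size $O(n)^\delta$ \cite{LCEL23,Che23}, and Shi, Qiu and Fang \cite{SQF26} recently lowered this to $O(n)^{\lceil\delta/2\rceil}$. In the other direction, the bound $\Omega_L(n^{L-1})$ of Chen \cite{Che23} for $L+1$ time steps is trivial for $L=1$. The best published lower bounds for $L=1$ are those of \cite{SQF26}, namely $\Omega(n^{2-2/\delta})$ for fixed $\delta$ and $\Omega(n^2/\ln^2 n)$ for fixed rate. For the approximate problem, Zhu and Chen \cite{ZC26} built additive trellis codes that approach the MDP trade-off over alphabets independent of $n$.

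For MR-LRCs, Gopi, Guruswami and Yekhanin \cite{GGY20} proved lower bounds whose exponent grows with the parameters, provided that there are many local groups. Superpolynomial bounds are also known for grid-like topologies \cite{GHK17,KLR19}. These arguments use many different local constraints, whereas the sliding generator matrix for two time steps has a single zero block.

We show that one zero block already forces a superpolynomial alphabet, and that neither of the two relaxations removes this effect. For a convolutional code with $d_1^c\ge 2(n-k)+1-e$, our main result (Theorem \ref{main}) reads
\[
q\ \ge\ \Big(\frac{k}{e+1}\Big)^{c\sqrt{\ln\Delta/\ln\ln\Delta}},\qquad \Delta=\frac{\min\{k,n-k\}}{e+1},
\]
where $c>0$ is an absolute constant and $\Delta$ is sufficiently large. The choice $e=\lfloor\eps n\rfloor$ shows that algebraic geometry codes have no counterpart for $d_1^c$. The choice $e=0$ shows that the exponent of $n$ in the field size of MDP codes with $L=1$ tends to infinity with the degree, while the exponents in \cite{SQF26} stay below $2$. The proof uses only the additive structure of the code.

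Section 2 recalls the code families and the tools that we need. In Section 3, we introduce two-stage codes and prove the lower bound. In Section 4, we apply it to convolutional codes, matrix completion and MR-LRCs with UL. Section 5 describes what remains open.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, denote the Hamming weight by $\wt$, and set
\[
\varphi(x):=\sqrt{\ln x/\ln\ln x}.
\]
This function is increasing for $x\ge16$. The following completion problem underlies both code families.

\begin{definition}\label{block}
Let $0<k_i<n_i$ for $i=0,1$. A \textbf{solution of the one-block completion problem} with parameters $(n_0,k_0;n_1,k_1)$ is a matrix
\begin{equation}\label{blockmatrix}
\begin{bmatrix}G&X\\ \mathbf 0&G'\end{bmatrix},\qquad G\in\F_q^{k_0\times n_0},\quad X\in\F_q^{k_0\times n_1},\quad G'\in\F_q^{k_1\times n_1},
\end{equation}
in which every full-size minor that uses at most $k_0$ of the first $n_0$ columns is nonzero.
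\end{definition}

All other full-size minors of \eqref{blockmatrix} vanish identically.

\subsection{MR-LRCs with UL}

\begin{definition}\cite{DLSS26}\label{mr}
Consider a linear code of dimension $a=a_1+\cdots+a_g$ whose coordinates are divided into $g$ local groups of sizes $b_i\ge a_i$ and $h$ global parities. It is an \textbf{MR-LRC with UL} if its restriction to the $i$-th group has dimension at most $a_i$ for all $i$, and if deleting any $b_i-a_i$ coordinates from the $i$-th group, for all $i$ simultaneously, leaves an $[a+h,a]$ MDS code.
\end{definition}

\subsection{Convolutional Codes}

An $(n,k)$ \textbf{convolutional code} is the $\F_q[z]$-module generated by the rows of a matrix $G(z)=\sum_iG_iz^i\in\F_q[z]^{k\times n}$. As usual, we assume that $G_0$ has rank $k$. The \textbf{degree} $\delta$ is the largest degree of a full-size minor of $G(z)$. The \textbf{column distance} $d_j^c$ is the least value of $\wt(v_0)+\cdots+\wt(v_j)$ over all codewords $\sum_i v_iz^i$ with $v_0\ne0$. One has $d_j^c\le(n-k)(j+1)+1$, and the code is called \textbf{MDP} if equality holds for $j=L:=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$.

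\begin{theorem}\cite{GRS06}\label{criterion}
For an $(n,k,\delta)$ MDP code with $L\ge1$, the matrix
\[
G_1^c:=\begin{bmatrix}G_0&G_1\\ \mathbf 0&G_0\end{bmatrix}
\]
solves the one-block completion problem with parameters $(n,k;n,k)$.
\end{theorem}

\subsection{Characters and Additive Energy}

Let $V$ be a finite abelian group with character group $\widehat V$. For $f:V\to\mathbb C$ and $u\in\widehat V$, put $\hat f(u)=\sum_zf(z)u(z)$, so that $\sum_u|\hat f(u)|^2=|V|\sum_z|f(z)|^2$. The \textbf{additive energy} $\mathcal E(X)$ of $X\subseteq V$ is the number of solutions of $x_1-x_2=x_3-x_4$ in $X$. Entropy and mutual information, in natural units, are denoted by $\Hh$ and $\Ii$.

Once a parameter $K\ge2$ is given, $x\lesssim y$ and $y\gtrsim x$ mean $x\le K^{O(1)}y$ with an absolute constant in the exponent. We use the Balog--Szemer\'edi--Gowers theorem in the following form; see also \cite[Section 2.5]{TV06}.

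\begin{theorem}\cite{BS94,Gow98}\label{bsg}
If $\mathcal E(X)\ge|X|^3/K$, then there is $X'\subseteq X$ with $|X'|\gtrsim|X|$ and $|X'-X'|\lesssim|X|$.
\end{theorem}

The next lemma is a version of the observation, used by Bourgain \cite{Bou99}, that three small projections force additive structure.

\begin{lemma}\label{three}
Let $U_1,U_2,U_3$ be subgroups of $V$ whose pairwise intersections have at most $K$ elements, and let $\pi_i:V\to V/U_i$ be the quotient maps. If $Z\subseteq V$ and $N\ge 1$ satisfy $|Z|\gtrsim N^2$ and $|\pi_i(Z)|\lesssim N$ for $i=1,2,3$, then $\mathcal E(Z)\gtrsim N^6$.
\end{lemma}

\begin{proof}
Discard the fibres of $\pi_1$ that contain fewer than $|Z|/(2|\pi_1(Z)|)$ points of $Z$. At least half of $Z$ remains, so we may assume that every nonempty fibre has $\gtrsim N$ points. Let $X_i=\pi_i(Z)$, and let $m_i(x)$ count the pairs in $X_i$ with difference $x$.

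At least $|Z|^2/|X_3|\gtrsim N^3$ pairs in $Z$ have their difference in $U_3$. A point is determined by its images under $\pi_1$ and $\pi_2$ up to $K$ choices, so at most $Km_1(\pi_1v)m_2(\pi_2v)$ pairs have a given difference $v$. Both $\pi_1$ and $\pi_2$ are at most $K$-to-one on $U_3$. By the Cauchy--Schwarz inequality,
\[
N^3\lesssim\sum_{v\in U_3}m_1(\pi_1v)\,m_2(\pi_2v)\lesssim\mathcal E(X_1)^{1/2}\mathcal E(X_2)^{1/2}.
\]
Since $\mathcal E(X_i)\le|X_i|^3\lesssim N^3$, we get $\mathcal E(X_1)\gtrsim N^3$ and $|X_1|\gtrsim N$. Theorem \ref{bsg} gives $X'\subseteq X_1$ with $|X'|\gtrsim N$ and $|X'-X'|\lesssim N$. The set $Z'=Z\cap\pi_1^{-1}(X')$ has $\gtrsim N^2$ points.

Repeat the argument for $Z'$ with $U_1$ and $U_2$ interchanged. This gives $Z''\subseteq Z'$ with $|Z''|\gtrsim N^2$ and $|\pi_i(Z''-Z'')|\lesssim N$ for $i=1,2$. Hence $|Z''-Z''|\lesssim N^2$, and $\mathcal E(Z)\ge|Z''|^4/|Z''-Z''|\gtrsim N^6$.
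\end{proof}

\section{Lower Bound for Two-Stage Codes}

The row space of \eqref{blockmatrix} is a code in which part of the information arrives only after the first $n_0$ symbols have been sent. We allow such codes to be merely additive and to miss the optimal distances by $e$.

\begin{definition}\label{twostage}
Let $\Sigma$ be an abelian group of order $q\ge2$, let $0<k_i<n_i$ be integers, and put $r_i=n_i-k_i$ for $i=0,1$. A \textbf{two-stage code} with parameters $(n_0,k_0;n_1,k_1)$ is a subgroup $\C\le\Sigma^{n_0}\times\Sigma^{n_1}$ for which the groups
\[
\C_0:=\{v_0: (v_0,v_1)\in\C\text{ for some }v_1\},\qquad \C_1:=\{v_1:(0,v_1)\in\C\}
\]
satisfy $|\C_i|\ge q^{k_i}$. It has \textbf{defect at most} $e\in\mathbb N_0$ if
\begin{enumerate}
\item[(D1)] every nonzero word of $\C_i$ has weight greater than $r_i-e$, for $i=0,1$;
\item[(D2)] every $(v_0,v_1)\in\C$ with $v_0\neq0$ has weight greater than $r_0+r_1-e$.
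\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
There are absolute constants $c>0$ and $\Delta_0\ge16$ with the following property. If a two-stage code over an abelian group of order $q$ has defect at most $e$, and
\[
\Delta:=\frac{\min\{k_0,k_1,r_0,r_1\}}{e+1}\ge\Delta_0,
\]
then
\[
q\ge\Big(\frac{\min\{k_0,k_1\}}{e+1}\Big)^{c\,\varphi(\Delta)}.
\]
\end{theorem}

The idea of the proof is as follows. By (D2), a light word of $\C_0$ determines a coset of $\C_1$ that contains no light vector. A second moment argument, of the kind used in \cite{GGY20,Che23,SQF26}, shows that such cosets are rare. This alone gives only a bounded exponent, and the cosets may well be confined to a small subgroup, for instance one that comes from a subfield. We therefore show that the gain can be repeated. Suppose that many of the cosets lie in a small set. On a larger set of coordinates, either they already lie in a relatively smaller set, or their distribution has additive structure. In the second case, differences of two light words with nearly equal supports produce cosets in a much smaller set. If $q$ is small, repeating this step eventually gives an empty set of positive probability.

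\subsection{Parameters and Syndromes}

Let $\alpha\le1/10$ be a small positive absolute constant, to be fixed in the proof of Lemma \ref{dichotomy}, and put $\gamma=\alpha/100$. Let $D$ be the largest multiple of $8$ with $D^{8D^2}\le\Delta$. Then $D=\Omega(\varphi(\Delta))$, and by the choice of $\Delta_0$ we may assume that $D$ is large in terms of $\alpha$. Set
\[
\nu:=\Big(\frac{\min\{k_0,k_1\}}{e+1}\Big)^{1/2},\qquad d_*:=(e+1)D^{4D^2}.
\]
These numbers satisfy
\begin{equation}\label{params}
\nu\ge D^{4D^2},\qquad d_*\le\min\{r_0,r_1\},\qquad \nu d_*\le\min\{k_0,k_1\}.
\end{equation}
It suffices to prove $q>\nu^{\gamma D}$. For the rest of this section we assume instead that
\begin{equation}\label{small}
q\le\nu^{\gamma D}.
\end{equation}

Let $R$ be a uniformly random subset of a given size at most $d_*$ in a set with at least $\nu d_*$ elements. A fixed set $J'$ is contained in $R$ with probability at most $\nu^{-|J'|}$. Thus, for every fixed $J$,
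\begin{equation}\label{overlap}
\Ex\,\nu^{|R\cap J|}=\sum_{J'\subseteq J}(\nu-1)^{|J'|}\Pr[J'\subseteq R]\le2^{|J|}.
\end{equation}
In particular, $\Pr[|R\cap J|\ge x]\le2^{|J|}\nu^{-x}$.

For $e<d\le d_*$, a \textbf{$d$-frame} is a set $E\subseteq[n_1]$ of size $k_1+d$. Its \textbf{syndrome group} is $V_E:=\Sigma^E/(\C_1|_E)$. For $A\subseteq E$, let $U_A\le V_E$ be the image of the vectors supported on $A$. If $E\setminus A$ is again a frame, we identify $V_E/U_A$ with $V_{E\setminus A}$. By (D1), the punctured code $\C_1|_E$ has $|\C_1|$ elements and minimum distance greater than $d-e$. Therefore
\begin{equation}\label{sizes}
q^{d-e}\le|V_E|\le q^d,\qquad |U_A|=q^{|A|}\quad\text{for }|A|\le d-e.
\end{equation}
Since $U_A+U_{A'}=U_{A\cup A'}$, it follows that
\begin{equation}\label{meet}
|U_A\cap U_{A'}|\le q^{|A\cap A'|+e}\quad\text{if }|A|,|A'|\le d-e\text{ and }|A\cup A'|\le d.
\end{equation}

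Define a homomorphism $\Psi:\C_0\to V_E$ by sending $v_0$ to the class of $v_1|_E$, where $(v_0,v_1)\in\C$. If $\Psi(v_0)\in U_A$, then $v_1$ can be chosen with support in $A\cup([n_1]\setminus E)$, a set of size $|A|+r_1-d$. So (D2) gives
\begin{equation}\label{deep}
\Psi(v)\notin U_A\quad\text{if }v\in\C_0\setminus\{0\}\text{ and }\wt(v)+|A|\le r_0+d-e.
\end{equation}

For $B\subseteq[n_0]$, let $\C_0[B]$ consist of the words of $\C_0$ supported on $B$. If $|B|=r_0+s$ with $1\le s\le d_*$, then $q^s\le|\C_0[B]|\le q^{s+e}$, by counting and by (D1). Choose such a set $B$ uniformly, and then choose $v$ uniformly in $\C_0[B]\setminus\{0\}$. We denote the distribution of $\Psi(v)$ on $V_E$ by $\mu_s$. These distributions are compatible with the projections $V_E\to V_{E\setminus A}$.

We will compare other ways of choosing a light word with $\mu_s$. Let $B$ be a random set of size at most $r_0+s$ whose distribution is invariant under permutations of $[n_0]$, and let $v\in\C_0[B]$ be chosen in any way. Then
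\begin{equation}\label{dominate}
\Pr[v\ne0,\ \Psi(v)=z]\le q^{s+e}\mu_s(z)\qquad\text{for all }z\in V_E.
\end{equation}
Indeed, enlarge $B$ at random to a uniformly distributed set $B^+$ of size $r_0+s$. The event on the left implies $z\in\Psi(\C_0[B^+]\setminus\{0\})$, and $|\C_0[B^+]|\le q^{s+e}$.

\subsection{Passing to a Larger Frame}

The following lemma is in the spirit of Shearer's inequality \cite{CGFS86}, except that each point needs to be controlled in only a small proportion of the projections. The proof uses a conditionally independent copy, as in \cite{ZY98}.

\begin{lemma}\label{lift}
Let $\ell\ge1$ and $t>e$ be integers with $d:=\ell t\le d_*$, let $E$ be a $d$-frame, and let $0<\tau\le1$. For each $A\subseteq E$ of size $d-t$, let $S_A\subseteq V_E/U_A$ have at most $M$ elements. Let $Z$ be the set of all $z\in V_E$ such that $z+U_A\in S_A$ for at least a proportion $\tau$ of the sets $A$. Then
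\[
|Z|\le(M/\tau)^\ell\,q^{\ell e+(1+\ln\ell)f},\qquad\text{where }f=\log_\nu(2^d/\tau).
\]
\end{lemma}

\begin{proof}
Assume $Z\neq\emptyset$. Write $z_J=z+U_J$, and call $A$ \emph{good} for $z$ if $z_A\in S_A$. Choose $z$ uniformly in $Z$ and then $A$ uniformly among its good sets. Split $A$ uniformly at random into a sequence $\mathcal I=(I_1,\ldots,I_{\ell-1})$ of sets of size $t$, and put $A_i=I_1\cup\cdots\cup I_i$. Given $z$, the distribution of $\mathcal I$ is at most $1/\tau$ times the uniform one. Hence $\Ii(z;\mathcal I)\le\Lambda:=\ln(1/\tau)$, and the chain rule gives
\begin{equation}\label{chain}
\ln|Z|\le\Lambda+\Hh(z\mid\mathcal I)\le\Lambda+\ln M+\sum_{i=1}^{\ell-1}\Hh(z_{A_{i-1}}\mid z_{A_i},\mathcal I).
\end{equation}

Fix $i$ and put $\mathcal J=(I_1,\ldots,I_{i-1})$. Let $\mathcal I'$ be a copy of $\mathcal I$ that is conditionally independent of $\mathcal I$ given $(z,\mathcal J)$, with corresponding sets $I'_i$, $A'_i$ and $A'$. Then
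\begin{align*}
\Hh(z_{A_{i-1}}\mid z_{A_i},\mathcal I)&\le\Hh(z_{A_{i-1}}\mid z_{A_i},\mathcal J,I_i)=\Hh(z_{A_{i-1}}\mid z_{A'_i},\mathcal J,I'_i)\\
&\le\Hh(z_{A_{i-1}}\mid z_{A'_i},\mathcal I,I'_i)+\Ii(z,I'_i;\mathcal I\mid\mathcal J).
\end{align*}
The last term equals $\Ii(z;\mathcal I\mid\mathcal J)\le\Lambda$. For the other term, note that $z_A$ takes at most $M$ values once $\mathcal I$ is known. By \eqref{meet}, the pair $(z_A,z_{A'_i})$ leaves at most $|U_A\cap U_{A'_i}|/|U_{A_{i-1}}|\le q^{|I'_i\cap A|+e}$ values for $z_{A_{i-1}}$. So the $i$-th summand in \eqref{chain} is at most
\begin{equation}\label{summand}
\Lambda+\ln M+\big(e+\Ex|I'_i\cap A|\big)\ln q.
\end{equation}

It remains to bound the overlap. Let $p$ be the proportion of sets good for $z$ among the supersets of $A_{i-1}$ of size $d-t$, and let $X=|(A\cap A')\setminus A_{i-1}|$. Given $(z,\mathcal I)$, the set $A'$ is uniform among these good supersets, so \eqref{overlap} yields $\Ex[\nu^X\mid z,\mathcal I]\le2^d/p$. Given $z$, the distribution of $A_{i-1}$ is at most $p/\tau$ times the uniform one, so $\Ex[1/p]\le1/\tau$. By Jensen's inequality, $\Ex X\le f$. Finally, $I'_i$ is a random $t$-subset of the $(\ell-i)t$ elements of $A'\setminus A_{i-1}$. Thus $\Ex|I'_i\cap A|\le f/(\ell-i)$, and the claim follows from \eqref{chain} and \eqref{summand}.
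\end{proof}

\subsection{Finding a Smaller Set of Syndromes}

We work at the scales $t_j:=(e+1)D^{4j}$ for $1\le j\le D^2$. The last of them is $d_*$. For $t=t_j$ and a real number $M>0$, let $\mathbf P(t,M)$ be the following statement:
\begin{quote}
For every $t$-frame $E$ there is a set $S\subseteq V_E$ with $|S|\le M$ and $\mu_{t/D^4}(S)\ge\nu^{-t/D^2}$.
\end{quote}
This is true for $M=q^t$ and false for $M<1$.

\begin{lemma}\label{dichotomy}
Let $t=t_j$ with $j<D^2$, and assume $\mathbf P(t,M)$ for some $M\le q^t$. Put
\[
s=t/D^4,\qquad\tau=\nu^{-t/D^2},\qquad d=Dt,\qquad K=\nu^{\alpha t}.
\]
Then for every $d$-frame $E$ there is a set $S\subseteq V_E$ with one of the following properties:
\begin{itemize}
\item[(a)] $|S|\le M^D/K$ and $\mu_s(S)\ge\tau/4$;
\item[(b)] $|S|\le M^D\nu^{-d/20}$ and $\mu_t(S)\ge\nu^{-d/100}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $V=V_E$ and $\mu=\mu_s$, and put $Q=q^t/M\ge1$. Throughout the proof, $A$ and $A'$ denote subsets of $E$ of size $d-t$, which are uniformly distributed when they are random.

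We first collect the factors that can be neglected. Let $\kappa=t/(D\ln D)$ and $\tau'=2^{-d-1}\tau$. By \eqref{params}, both $2^d$ and $1/\tau$ are at most $\nu^{\kappa/4}$, and therefore $2^d/\tau'\le\nu^\kappa$. Using \eqref{small} and $e<s$, we obtain for large $D$
\begin{equation}\label{negligible}
\nu^{D\kappa}\,q^{De+(1+\ln D)\kappa}\le\nu^{4\gamma t}\le K.
\end{equation}
In particular, $2^d$, $1/\tau$ and $q^{2\kappa+e}$ are at most $K$. The exponents hidden in $\lesssim$ below do not depend on $\alpha$. We fix $\alpha$ so small that each of the finitely many factors $K^{O(1)}$ that occur is at most $\nu^{t/100}$.

\medskip\noindent
\underline{Step 1: A distribution with small projections.}
Since $E\setminus A$ is a $t$-frame, there is $S_A\subseteq V/U_A$ with $|S_A|\le M$ whose preimage in $V$ has $\mu$-measure at least $\tau$. For $I\subseteq E$ with $|I|=it$ and $0\le i<D$, define
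\[
Z_I:=\big\{z\in V:\ \Pr_A[z+U_A\in S_A\mid A\supseteq I]\ge\tau'\big\}.
\]
This is a union of cosets of $U_I$, and $Z_A$ is the preimage of $S_A$. Lemma \ref{lift} for the frame $E\setminus I$, together with \eqref{negligible}, gives
\begin{equation}\label{proj}
|Z_I/U_I|\le KM^{D-i}.
\end{equation}
Let $Y_A$ be the intersection of the sets $Z_I$ over all $I\subseteq A$ whose size is divisible by $t$. Fix $z$ and $i$, and let $I$ be a random subset of $A$ of size $it$. By the definition of $Z_I$, we have $\Pr[z\in Z_A,\ z\notin Z_I]\le\tau'$. Summing over the subsets of $A$ gives $\Pr_A[z\in Z_A\setminus Y_A]\le2^d\tau'=\tau/2$. Hence $\Ex_A\,\mu(Y_A)\ge\tau/2$.

Let $W=\{z:\mu(z)>K/M^D\}$. If $\mu(W)\ge\tau/4$, then (a) holds with $S=W$. From now on assume $\mu(W)<\tau/4$. Let $\rho_A$ be the restriction of $\mu$ to $Y_A\setminus W$, and let $\rho=\Ex_A\,\rho_A$. These measures have mass at most $1$ and are pointwise at most $K/M^D$. Moreover, $\rho\le\mu$, and $\rho$ is supported on $Z_\emptyset$ and has mass at least $\tau/4$.

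\medskip\noindent
\underline{Step 2: Many large Fourier coefficients.}
Let $Z$ consist of those $z\in Z_\emptyset\setminus W$ for which
\[
\Pr_A[z\in Y_A]\ge\tau/16\qquad\text{and}\qquad\mu(z)\ge\tau/(16KM^D).
\]
Each condition excludes $\rho$-mass at most $\tau/16$; for the second one we use \eqref{proj} with $I=\emptyset$. So $\rho(Z)\ge\tau/8$. It follows that $|Z|\gtrsim M^D$. Also, $\rho(z)\gtrsim M^{-D}$ for all $z\in Z$.

Choose independent uniform sets $J_1,J_2,J_3\subseteq E$ of size $d/2$. Each of them can be generated as a subset of a random $A$. Hence every $z\in Z$ lies in $Z_{J_1}\cap Z_{J_2}\cap Z_{J_3}$ with probability at least $(\tau/16)^3$. By \eqref{overlap}, two of the three sets share more than $2\kappa$ elements with probability at most $3\cdot2^d\nu^{-2\kappa}\le\frac12(\tau/16)^3$. We can thus fix $J_1,J_2,J_3$ with pairwise intersections of size at most $2\kappa$ and with
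\[
|Z\cap Z_{J_1}\cap Z_{J_2}\cap Z_{J_3}|\gtrsim M^D.
\]
By \eqref{meet} and \eqref{proj}, Lemma \ref{three} applies to this set, with the subgroups $U_{J_i}$ and $N=M^{D/2}$. It gives $\mathcal E(Z)\gtrsim M^{3D}$. Consequently,
\[
\sum_u|\hat\rho(u)|^4=|V|\sum_{z_1-z_2=z_3-z_4}\rho(z_1)\rho(z_2)\rho(z_3)\rho(z_4)\gtrsim q^dM^{-D}=Q^D.
\]
On the other hand, $|\hat\rho|\le1$ and $\sum_u|\hat\rho(u)|^2\le KQ^D$. So there is $\eta\gtrsim1$ such that
\[
\Gamma:=\{u\in\widehat V:|\hat\rho(u)|\ge\eta\}\qquad\text{satisfies}\qquad|\Gamma|\gtrsim Q^D.
\]

\medskip\noindent
\underline{Step 3: A test function.}
Let $\Gamma_A=\{u\in\Gamma:|\hat\rho_A(u)|\ge\eta/2\}$. As $\hat\rho=\Ex_A\hat\rho_A$ and $|\hat\rho_A|\le1$, we have $\Ex_A|\Gamma_A|\ge\eta|\Gamma|/2$. Write $u|_I$ for the restriction of a character $u$ to $U_I$. We claim that, with $K_1=4K^2/\eta^2$,
\begin{equation}\label{restr}
\big|\{u|_I:u\in\Gamma_A\}\big|\le K_1Q^i\qquad\text{for }I\subseteq A,\ |I|=it.
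\end{equation}
For each coset $P=z_P+U_I$ contained in $Z_I$ and each character $\chi$ of $U_I$, put $f_P(\chi)=\sum_{y\in U_I}\rho_A(z_P+y)\chi(y)$. These cosets cover the support of $\rho_A$. By the Cauchy--Schwarz inequality and \eqref{proj}, and then by Parseval's identity,
\[
|\hat\rho_A(u)|^2\le KM^{D-i}\sum_P|f_P(u|_I)|^2,\qquad\sum_\chi\sum_P|f_P(\chi)|^2\le q^{it}K/M^D.
\]
Together, these two inequalities prove \eqref{restr}.

Let $K_2=2^{d+2}K_1/\eta$. For each $I\subseteq E$ of size $t$, let $L_I$ be the set of characters of $U_I$ that are the restriction of at least $|\Gamma|/(K_2Q)$ members of $\Gamma$. This list does not depend on $A$, and $|L_I|\le K_2Q$. Remove from $\Gamma_A$ every $u$ such that $u|_I\notin L_I$ for some $t$-subset $I$ of $A$. By \eqref{restr}, at most $2^dK_1|\Gamma|/K_2=\eta|\Gamma|/4$ characters are removed. Let $F_A$ be the set of restrictions to $U_A$ of the remaining ones, so that $|F_A|\le K_1Q^{D-1}$. Define
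\[
\sigma(u):=\Pr_A\big[u|_A\in F_A\big]\qquad\text{for all }u\in\widehat V.
\]
The extensions of a character of $U_A$ to $V$ form a coset of the annihilator of $U_A$, which has at most $q^t$ elements. We conclude that
\begin{equation}\label{mass}
\sum_{u\in\Gamma}\sigma(u)\ge\frac{\eta|\Gamma|}4,\qquad\sum_u\sigma(u)\lesssim q^tQ^D,
\end{equation}
and that
\begin{equation}\label{vanish}
\sum_u\sigma(u)u(y)=0\qquad\text{if }y\notin\textstyle\bigcup_AU_A.
\end{equation}

\medskip\noindent
\underline{Step 4: The large values of $\sigma$.}
Put $\theta=\nu^{-d/16}$ and $T=\{u:\sigma(u)\ge\theta\}$. We show that on $T$ the factor $q^t$ in \eqref{mass} can be replaced by a much smaller one:
\begin{equation}\label{top}
\sum_{u\in T}\sigma(u)\lesssim\nu^{t/8}Q^D.
\end{equation}
Fix $A$ and $u\in T$. Let $p$ be the proportion of $t$-subsets $I$ of $E\setminus A$ with $u|_I\in L_I$, and choose $A'$ at random. If $|A'\setminus A|<d/2$, then $|A'\cap A|\ge d/4$. By \eqref{overlap}, this has probability at most $2^d\nu^{-d/4}\le\theta/2$.

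Now condition on $|A'\setminus A|\ge d/2$, and choose at random $D/2$ disjoint $t$-subsets of $A'\setminus A$. By symmetry, they form a uniformly random sequence of disjoint $t$-subsets of $E\setminus A$. Given its predecessors, each such set $I$ satisfies $u|_I\in L_I$ with probability at most
\[
p\binom{k_1+t}{t}\Big/\binom{k_1+t-d/2}{t}\le2^tp.
\]
If $u|_{A'}\in F_{A'}$, then all $D/2$ sets have this property. Thus $\theta\le\sigma(u)\le\theta/2+(2^tp)^{D/2}$, which gives $p\gtrsim\nu^{-t/8}$.

Keep $A$ fixed. For each $t$-subset $I$ of $E\setminus A$, the subgroup $U_A+U_I$ has index at most $q^e$ in $V$, by \eqref{sizes}. Hence at most $q^e|F_A||L_I|\lesssim Q^D$ characters satisfy both $u|_A\in F_A$ and $u|_I\in L_I$. Averaging over $I$, we see that the number of $u\in T$ with $u|_A\in F_A$ is $\lesssim\nu^{t/8}Q^D$. Averaging over $A$ proves \eqref{top}.

\medskip\noindent
\underline{Step 5: Differences of light words.}
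Choose a uniform set $B_0\subseteq[n_0]$ of size $r_0+s-t/2$ and two independent uniform subsets $B,B'$ of its complement, each of size $t/2$. Then choose independently uniform nonzero words $v\in\C_0[B_0\cup B]$ and $v'\in\C_0[B_0\cup B']$. The syndromes $z=\Psi(v)$ and $z'=\Psi(v')$ have distribution $\mu$, and they are independent and identically distributed given $B_0$. If $v=v'$, then (D1) implies $|B\cap B'|>t/2-s-e\ge t/4$. So $\Pr[v=v']\le K\nu^{-t/4}$ by \eqref{overlap}.

Write $\rho=\omega\mu$ with $0\le\omega\le1$, and define a measure $\xi$ of mass at most $1$ on $V$ by
\[
\xi(y):=\Ex\big[\omega(z)\,\omega(z')\,\mathbf 1\{v\ne v',\ z-z'=y\}\big].
\]
The word $v-v'$ is supported on $B_0\cup B\cup B'$, which has at most $r_0+s+t/2\le r_0+t-e$ elements. This has two consequences. By \eqref{dominate}, we have $\xi\le q^{2t}\mu_t$. By \eqref{deep}, the measure $\xi$ vanishes on every $U_A$, so that \eqref{vanish} gives
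\begin{equation}\label{zero}
\sum_u\sigma(u)\hat\xi(u)=0.
\end{equation}

We now use positivity, as in Delsarte's method \cite{Del73}. For every character $u$,
\[
\Ex\big[\omega(z)\omega(z')u(z-z')\big]=\Ex_{B_0}\Big|\Ex\big[\omega(z)u(z)\mid B_0\big]\Big|^2\ge|\hat\rho(u)|^2.
\]
Removing the contribution of the event $v=v'$ shows that $\hat\xi(u)$ is real and at least $|\hat\rho(u)|^2-K\nu^{-t/4}$. With \eqref{mass} and \eqref{top}, we obtain
\[
\zeta:=Q^{-D}\sum_{u\in T}\sigma(u)\hat\xi(u)\ \ge\ \eta^2\Big(\frac\eta4-\theta\Big)\frac{|\Gamma|}{Q^D}-K^{O(1)}\nu^{-t/8}\ \gtrsim\ 1.
\]

By \eqref{zero}, the characters outside $T$ have to cancel this contribution. More precisely, the function $\psi(y):=Q^{-D}\sum_{u\notin T}\sigma(u)u(y)$ satisfies $\sum_y\xi(y)\psi(y)=-\zeta$. From \eqref{mass} and Parseval's identity we get
\[
\max_y|\psi(y)|\lesssim q^t,\qquad\sum_y|\psi(y)|^2\le q^dQ^{-2D}\,\theta\sum_u\sigma(u)\lesssim\theta q^tM^D.
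\]
Let $S=\{y:|\psi(y)|\ge\zeta/2\}$. The second bound gives $|S|\lesssim\theta q^tM^D$. The points outside $S$ contribute at most $\zeta/2$ to $\sum_y\xi(y)|\psi(y)|$, so the first bound gives $\xi(S)\gtrsim q^{-t}$. Therefore $\mu_t(S)\gtrsim q^{-3t}$. Since $q^t\le\nu^{\gamma d}\le\nu^{d/1000}$ and $D$ is large, $S$ satisfies (b).
\end{proof}

\subsection{Iteration}

\begin{lemma}\label{step}
Let $j<D^2$ and $\beta\le\log_\nu q$. Then $\mathbf P(t_j,\nu^{\beta t_j})$ implies $\mathbf P(t_{j+1},\nu^{\beta't_{j+1}})$ with $\beta'=\beta-\alpha/(2D)$.
\end{lemma}

\begin{proof}
We keep the notation of Lemma \ref{dichotomy}, with $M=\nu^{\beta t}$, and put $t'=t_{j+1}=D^3d$. Let $E$ be a $t'$-frame. One of the alternatives (a) and (b) holds for at least half of the $d$-frames contained in $E$. For these frames, take the sets provided by this alternative, and for the other frames take the empty set. Write the bounds of the alternative as $|S|\le M_1$ and $\mu_{s_1}(S)\ge\tau_1$, where $s_1\in\{s,t\}$. In both cases,
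\[
4M_1/\tau_1\le M^D\nu^{-3\alpha t/4}\qquad\text{and}\qquad\tau_1\ge\nu^{-d/100}.
\]
Let $Z\subseteq V_E$ be the set given by Lemma \ref{lift} with $\ell=D^3$, with $d$ in the role of $t$, and with proportion $\tau_1/4$. By averaging, $\mu_{s_1}(Z)\ge\tau_1/2-\tau_1/4$. Hence \eqref{dominate} gives
\[
\mu_t(Z)\ge q^{-2t}\tau_1/4\ge\nu^{-t'/D^2},
\]
which is the required bound on the measure because $t=t'/D^4$.

By \eqref{params}, the number $f$ in Lemma \ref{lift} is at most $D^2t/(4\log_2D)+d\le D^2t/\ln D$. So the power of $q$ in that lemma has exponent at most $5D^2t$. Using \eqref{small} and $5\gamma\le\alpha/4$, we conclude that
\[
|Z|\le\big(M^D\nu^{-3\alpha t/4}\big)^{D^3}\nu^{5\gamma D^3t}\le\big(M^D\nu^{-\alpha t/2}\big)^{D^3}=\nu^{\beta't'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The statement $\mathbf P(t_1,\nu^{\beta t_1})$ holds for $\beta=\log_\nu q\le\alpha D/100$. Applying Lemma \ref{step} for $j=1,\ldots,D^2-1$ gives $\mathbf P(d_*,\nu^{\beta_*d_*})$ with
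\[
\beta_*\le\frac{\alpha D}{100}-\frac{\alpha(D^2-1)}{2D}<0.
\]
This is impossible, since a set of positive measure is not empty. Thus \eqref{small} is false, and
\[
q>\Big(\frac{\min\{k_0,k_1\}}{e+1}\Big)^{\gamma D/2}\qquad\text{with }D=\Omega(\varphi(\Delta)).\qedhere
\]
\end{proof}

\section{Lower Bounds for Convolutional Codes and MR-LRCs with UL}

In this section, $c$ and $\Delta_0$ are the constants of Theorem \ref{main}. We begin with convolutional codes that only approach the bound for $d_1^c$. Their degree and memory are arbitrary.

\begin{theorem}\label{near}
Let an $(n,k)$ convolutional code over $\F_q$ satisfy $d_1^c\ge2(n-k)+1-e$ for some $e\in\mathbb N_0$. If $\Delta:=\min\{k,n-k\}/(e+1)\ge\Delta_0$, then
\[
q\ge\big(k/(e+1)\big)^{c\,\varphi(\Delta)}.
\]
In particular, let $Rn\le k\le(1-R)n$ and $1/n\le\eps\le R/(2\Delta_0)$. Then $d_1^c\ge2(n-k)+1-\eps n$ implies
\[
q\ge\Big(\frac R{2\eps}\Big)^{c\,\varphi(R/(2\eps))}.
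\]
\end{theorem}

\begin{proof}
The row space of $G_1^c$ is a two-stage code with parameters $(n,k;n,k)$, in which $\C_0$ and $\C_1$ both equal the row space of $G_0$. The hypothesis is (D2). Every nonzero $v_0\in\C_0$ extends to a word $(v_0,v_1)$ in which $v_1$ vanishes on an information set of $\C_1$, so that $\wt(v_1)\le n-k$. Hence (D2) implies (D1), and Theorem \ref{main} applies. For the second claim, take $e=\lfloor\eps n\rfloor$ and use $e+1\le2\eps n$.
\end{proof}

\begin{remark}\label{gv}
A field size that depends only on $\eps$ is sufficient, by the standard random coding argument. Choose $G_0$ and $G_1$ uniformly. For $u_0\ne0$, the word $(u_0,u_1)G_1^c$ is uniform, so it has at least $2k+e$ zeros with probability at most $4^nq^{-2k-e}$. There are at most $2q^{2k-1}$ messages up to scalars, and $G_0$ has full rank with probability at least $1/2$. So a code with $d_1^c\ge2(n-k)+1-e$ exists if $q^{e+1}>4^{n+1}$. For $e=\lfloor\eps n\rfloor$, any $q\ge16^{1/\eps}$ will do. At a fixed rate, the optimal field size therefore lies between $\exp\big((\ln(1/\eps))^{3/2-o(1)}\big)$ and $\exp(O(1/\eps))$. For $d_0^c$ it is $O(\eps^{-2})$ for long codes \cite{TVZ82}.
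\end{remark}

\begin{remark}
The bounds of Theorem \ref{near} also hold for trellis codes, time-varying or not, whose codewords form a group over an abelian alphabet of size $q$. Here one assumes that at each of the first two time steps the branches leaving the zero state form a code with at least $q^k$ words and distance greater than $n-k-e$. This is (D1), and the truncation to two time steps is a two-stage code. In particular, the bounds apply to codes over $\mathbb Z/q\mathbb Z$ and to codes that are linear only over a subfield, such as those constructed in \cite{ZC26}.
\end{remark}

For exact solutions over a field, Theorem \ref{main} can also be applied to the dual code.

\begin{theorem}\label{completion}
Suppose that the one-block completion problem with parameters $(n_0,k_0;n_1,k_1)$ has a solution over $\F_q$. Put $r_i=n_i-k_i$. If $\Delta:=\min\{k_0,k_1,r_0,r_1\}\ge\Delta_0$, then
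\[
q\ge N^{c\,\varphi(\Delta)},\qquad\text{where }N=\max\big\{\min\{k_0,k_1\},\ \min\{r_0,r_1\}\big\}.
\]
\end{theorem}

\begin{proof}
The minors that use exactly $k_0$ of the first $n_0$ columns show that $G$ and $G'$ generate MDS codes. So the row space of \eqref{blockmatrix} satisfies (D1) with $e=0$. A word with $v_0\ne0$ has fewer than $k_0$ zeros in its first block. If it had $k_0+k_1$ zeros in total, one of the minors in Definition \ref{block} would vanish. Thus the row space has defect $0$.

Now consider the pairs $(y_1,y_0)$ with $Gy_0^\top+Xy_1^\top=0$ and $G'y_1^\top=0$. They form a two-stage code with parameters $(n_1,r_1;n_0,r_0)$, whose component codes are the MDS codes $\ker G'$ and $\ker G$. Suppose that such a pair has $y_1\ne0$ and weight at most $k_0+k_1$. Then $\wt(y_1)>k_1$ and $\wt(y_0)<k_0$. Its support can therefore be enlarged to a set of $k_0+k_1$ columns, at most $k_0$ of which are in the first block. These columns are dependent, a contradiction. So this code has defect $0$ as well, and we apply Theorem \ref{main} to both codes.
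\end{proof}

Together with Theorem \ref{criterion}, this gives a bound for MDP codes at all rates, including rates that tend to $0$ or $1$.

\begin{corollary}\label{mdp}
Every $(n,k,\delta)$ MDP code over $\F_q$ with $L\ge1$ and $\min\{k,n-k\}\ge\Delta_0$ satisfies
\[
q\ge(n/2)^{c\,\varphi(\min\{k,n-k\})}.
\]
\end{corollary}

\begin{remark}
For the partial unit-memory codes of \cite{DLSS26}, where $k>n-k=\delta$, and for their duals, Corollary \ref{mdp} gives $q\ge(n/2)^{c\varphi(\delta)}$. Since fields of size $O(n)^\delta$ suffice \cite{LCEL23,Che23}, a family of such parameters admits MDP codes over fields of size $n^{O(1)}$ exactly when $\delta$ is bounded. If $G_0$ is taken over a base field of size $n^{O(1)}$, as in \cite{DLSS26}, every choice of $G_1$ needs extension degree $\Omega(\varphi(\delta))$. Our constants are not optimized, and for small $\delta$ the bounds of \cite{SQF26} are stronger.
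\end{remark}

The same completion problem occurs inside an MR-LRC with UL, and one local group with redundancy is enough for this.

\begin{corollary}\label{lrc}
Consider an MR-LRC with UL over $\F_q$ as in Definition \ref{mr}. For each group $i$ with $\Delta_i:=\min\{a_i,\ b_i-a_i,\ a-a_i,\ h\}\ge\Delta_0$, one has
\[
q\ge\max\big\{\min\{a_i,a-a_i\},\ \min\{b_i-a_i,h\}\big\}^{c\,\varphi(\Delta_i)}.
\]
\end{corollary}

\begin{proof}
Puncture each group $j\ne i$ to $a_j$ coordinates. By Definition \ref{mr}, any $a$ of the remaining columns of a generator matrix are independent, provided that at most $a_i$ of them belong to group $i$. The columns of group $i$ have rank $a_i$. Moving them to the front and performing row operations gives a solution of the one-block completion problem with parameters $(b_i,a_i;a-a_i+h,a-a_i)$. Now use Theorem \ref{completion}.
\end{proof}

\begin{remark}
The columns of a solution \eqref{blockmatrix} represent the matroid of a two-level hierarchical threshold access structure \cite{Sim88,Tas07}, and an ideal linear secret sharing scheme for this structure is such a representation \cite{BD91}. Theorem \ref{completion} thus also bounds the field size of these schemes. See \cite{BPWX13} for related representability questions.
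\end{remark}

\section{Conclusion}

One obstruction, a single large block of zeros, forces large alphabets for MDP codes and for MR-LRCs with UL. It persists if the code is only additive and if a small fraction of the distance is given up. This provides a uniform treatment of the two completion problems of \cite{DLSS26} on the side of lower bounds.

We have not determined the optimal alphabet size. For MDP codes with $L=1$ and $\delta=\min\{k,n-k\}$, the exponent of $n$ lies between $c\varphi(\delta)$ and $\lceil\delta/2\rceil$, and Remark \ref{gv} leaves a similar gap. We expect the upper bounds to be closer to the truth. Our argument multiplies the scale in every round, so it cannot give more than a logarithmic exponent. It also says nothing about zero blocks with a bounded number of rows, or about trellis codes without a group structure, which can exceed the usual column distance bound \cite{ZC26}.

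\end{document}
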